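# Error bounds and admissible sampling periods for Koopman-based lifting identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting method of Mauroy and Goncalves estimates a vector field from the logarithm of a least squares approximation of the Koopman operator. Its convergence theorem gives no rate, and it sends the sampling period $T$ to zero before the dictionary grows. We bound the error of the unmodified method at positive $T$. The dictionary consists of the monomials of degree at most $m$. The data are noise-free pairs, of order $m^{2n}\log m$ in number, drawn uniformly from a bounded Lipschitz domain in $\mathbb R^n$ that need not be invariant.

Suppose that the domain is strictly star-shaped (for example convex) and that $mT\le c$. With high probability, the error is then $O(e^{-cm})$ for analytic vector fields. For polynomial fields of degree $2\le d\le m$, it is at most $(CmT)^p$ with $p=2\lceil m/(2d-2)\rceil$, and this order is exact for generic fields. On other Lipschitz domains, the same results hold with $m^2T$ in place of $mT$.

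The condition $mT\le c$ is optimal up to the constant. For a quadratic system on an invariant disc, with infinite data, $T<\pi$ and $mT\ge2\pi$, either the principal logarithm does not exist or the error is at least $2^{\pi/T-3}$.

## I. Introduction

Regression methods for identifying a differential equation, such as SINDy [2], need time derivatives of the state, which are hard to estimate from slowly sampled data. Mauroy and Goncalves [1] proposed a linear method that avoids them. It approximates the Koopman operator by Extended Dynamic Mode Decomposition (EDMD) [3], takes a matrix logarithm, and reads the vector field from the result.

For $K$ uniform samples in an invariant set and $N$ basis functions, their main theorem [1, Theorem 1] states that almost surely
$$\lim_{N\to\infty}\lim_{K\to\infty}\lim_{T\to0}\|\hat F_j-F_j\|_{L^2}=0 .$$
It also states that the coefficients of a polynomial field are recovered as $T\to0$. Because $T\to0$ comes first, the theorem does not distinguish the method from a first order finite difference. For positive $T$, a heuristic argument in [1] suggests that larger dictionaries reduce the error.

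Much of the later theory avoids the logarithm. Generator EDMD [4] has quantitative error bounds [5], [6], but it uses values of the generator as data. Other schemes use difference quotients [7] or resolvents [8], and the authors of [8] note that convergence of the logarithm is unclear for general systems.

Two results on the logarithm are closest to ours. Zeng et al. [9] obtain a Nyquist-type identifiability condition, assuming an invariant subspace on which the generator is bounded. A criterion of this type guides recent implementations [10]. Ishikawa [11, Theorem 1.4] proves convergence at fixed $T$ for a different algorithm, which takes the logarithm of a block of a larger regression matrix. That result requires an equilibrium with real eigenvalues and analyticity on a sufficiently large set, and the dependence of its constants on the block size is not quantified.

This paper analyzes the algorithm of [1] itself, with no assumption on equilibria, spectra or invariance. Let $m$ be the degree of the monomial dictionary. For noise-free, well-distributed samples in a strictly star-shaped Lipschitz domain, we prove the following.

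1. For analytic fields and $mT\le c$, the logarithm exists and the uniform error is at most $Ce^{-cm}$ (Theorem 1). The three limits can therefore be taken together.
2. For polynomial fields of degree $2\le d\le m$ and $mT\le c$, the total error on the coefficients is at most $(CmT)^p$ with $p=2\lceil m/(2d-2)\rceil$. This order is generically exact (Theorem 2).
3. A bound on $mT$ is needed. For a quadratic system with infinite data and any $0<T<\pi$, the estimates diverge as $m\to\infty$ whenever they exist (Theorem 5). The heuristic of [1] thus fails in general.

On general Lipschitz domains, the first two results hold with $m^2T$ in place of $mT$. Two extensions are also given. An iterated version of the method recovers polynomial fields exactly at a fixed, sufficiently small period (Theorem 3). A further bound covers arbitrary dictionaries, finite smoothness and bounded noise, under a condition that can be checked on the data (Theorem 4).

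Several tools are borrowed. Exponentially accurate interpolation of near-identity maps by flows goes back to Neishtadt [12]. Gelfreich and Vieiro [13] obtain it from finite differences of iterates and the maximum principle, which we also use. Those results assume access to the map itself. The difficulty here is that the algorithm sums the whole logarithmic series and projects after every step. We handle the projections with a scale of analytic norms, as in Ovsyannikov's method, and with a Rellich-type identity. Trace inequalities of the resulting kind are known on simplices [14].

Section II fixes the setting, and Section III proves the two main bounds. Section IV contains the extensions, Section V the example of divergence, and Section VI concluding remarks.

## II. Identification in the Koopman operator framework

### A. Problem statement

Let $\varphi^t$ be the flow of
$$\dot x=F(x),\qquad x\in\mathbb R^n .$$
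We estimate $F$ on a set $X$ from pairs $(x_k,y_k)$, $k=1,\dots,K$, where $x_k\in X$ and $y_k=\varphi^T(x_k)$. Noise is considered only in Section IV-B.

The set $X$ is the closure of a bounded Lipschitz domain, with outer normal $\mathbf n$. It is *strictly star-shaped* if there are $x_*\in\mathbb R^n$ and $r_*>0$ such that $(x-x_*)\cdot\mathbf n(x)\ge r_*$ almost everywhere on $\partial X$. Every convex body has this property. We set
$$\kappa=1\ \text{ if $X$ is strictly star-shaped},\qquad \kappa=2\ \text{ otherwise}.$$

Let $\mu$ be the uniform probability measure on $X$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_\infty$ for the supremum norm on $X$. The space of complex polynomials of total degree at most $k$ is $\mathcal P_k$, with $\mathcal P_{-1}=\{0\}$. The positive constants $c,C$ may change from line to line, but they never depend on $m$, $K$ or $T$.

### B. The lifting method

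The Koopman operator and its generator are $U^tf=f\circ\varphi^t$ and $L=F\cdot\nabla$. Polynomials are defined everywhere, so $U^t$ can be applied to them even if trajectories leave $X$. Algorithm 1 of [1] has three steps.

1. **Lifting.** Evaluate the $N=\binom{n+m}{m}$ monomials of degree at most $m$ at the points $x_k$ and $y_k$. This gives $K\times N$ matrices $\mathbf P_x$ and $\mathbf P_y$.
2. **Identification of the operator.** Compute $T^{-1}\log(\mathbf P_x^\dagger\mathbf P_y)$. The logarithm is the principal one, which exists when no eigenvalue lies in $(-\infty,0]$.
3. **Identification of the vector field.** Take the column associated with $f_j(x)=x_j$ as the coefficient vector of $\hat F_j\in\mathcal P_m$.

Let $\nu$ be the empirical measure of the sample points, and let $\|\cdot\|_\nu$ be the seminorm of $L^2(\nu)$. Suppose that $\mathbf P_x$ has full column rank, and let $P$ be the $L^2(\nu)$-orthogonal projection onto $\mathcal P_m$. Then
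$$\hat F_j=\frac1T\log\big(PU^T|_{\mathcal P_m}\big)f_j. \tag{1}$$
We write $P^\perp=I-P$. We also allow $\nu=\mu$, and call this case $K=\infty$.

### C. Sampling condition

Our only assumption on the sample points is that, for a fixed $\gamma\ge1$,
$$\|f\|\le\gamma\|f\|_\nu\quad(f\in\mathcal P_m),\qquad \|f\|_\nu\le\gamma\|f\|\quad(f\in\mathcal P_{2m}). \tag{S}$$
This holds with $\gamma=1$ when $K=\infty$, and with some $\gamma$ whenever $\mathbf P_x$ has full column rank. Random samples are treated in Lemma 2.

## III. Convergence of the main lifting method

### A. Polynomial inequalities

Let $\mathcal H_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$ with respect to $\mu$. Let $Q_k$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal H_k$.

Parts (a) and (b) below are the classical Nikolskii and Markov inequalities. Part (c) shows that, on a star-shaped set, each block of the differentiation operator is smaller by a factor of the degree.

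**Lemma 1.** *With $C$ depending only on $X$:*

*(a) $\|f\|_\infty\le C(k+1)^n\|f\|$ for $f\in\mathcal P_k$;*

*(b) $\|\partial_if\|\le Ck^2\|f\|$ for $f\in\mathcal P_k$;*

*(c) $\|Q_k\partial_ih\|\le Cl^\kappa\|h\|$ for $h\in\mathcal H_l$ and $k<l$.*

*Proof.* Since the domain is Lipschitz, every $x\in X$ is the vertex of a cone of fixed shape and size contained in $X$. Hence $x$ lies in a parallelepiped $\Pi\subset X$ of fixed volume. Expanding $f$ in tensor Legendre polynomials on $\Pi$ gives
$$|f(x)|^2\le(k+1)^{2n}|\Pi|^{-1}\int_\Pi|f|^2,$$
which proves (a).

We next prove (c) for $\kappa=1$. For $h\in\mathcal H_l$, Euler's identity gives $(x-x_*)\cdot\nabla h-lh\in\mathcal P_{l-1}$, and this polynomial is orthogonal to $h$. The divergence theorem then yields
$$r_*\int_{\partial X}|h|^2\le\int_{\partial X}|h|^2(x-x_*)\cdot\mathbf n=(n+2l)\int_X|h|^2. \tag{2}$$
For $g\in\mathcal H_k$ with $k<l$, we have $h\perp\partial_ig$, so
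$$\int_X(\partial_ih)\bar g=\int_{\partial X}h\bar g\,\mathbf n_i .$$
Applying the Cauchy–Schwarz inequality and (2) to both $h$ and $g$ gives $\|Q_k\partial_ih\|\le r_*^{-1}(n+2l)\|h\|$.

On an interval, this estimate bounds every entry of the Legendre differentiation matrix on $\mathcal P_k$ by $Ck$. The Frobenius norm is then at most $Ck^2$, which proves (b) for intervals.

For general $X$, choose a finite set $\mathcal E$ of unit vectors such that every rotated copy of the cone contains $n$ independent directions from $\mathcal E$. Let $X_e$ be the union of the segments in $X$ with direction $e$ and length at least the height of the cone. The interval case and Fubini's theorem give
$$\int_{X_e}|\partial_ef|^2\le Ck^4\int_X|f|^2 .$$
Since $|\nabla f|^2\le C\sum_{e\in\mathcal E}\mathbf 1_{X_e}|\partial_ef|^2$ on $X$, (b) follows. Finally, (b) implies (c) for $\kappa=2$. ∎

**Lemma 2.** *Let the $x_k$ be independent with law $\mu$, and let $0<\delta<1$. If $K\ge Cm^{2n}\log(2m/\delta)$, with $C$ depending only on $X$, then (S) holds with $\gamma=2$ with probability at least $1-\delta$.*

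*Proof.* We use [15, Theorem 1]. If $\psi_1,\dots,\psi_M$ are orthonormal and $\sum|\psi_i|^2\le\Lambda$ on $X$, then their empirical Gram matrix is within $1/2$ of the identity in operator norm with probability at least $1-2Me^{-cK/\Lambda}$. Here $c$ is an absolute constant.

For an orthonormal basis of $\mathcal P_{2m}$, we have $M\le(2m+1)^n$, and Lemma 1(a) allows $\Lambda=Cm^{2n}$. ∎

### B. Weighted norms

Let $X_\rho=\{z\in\mathbb C^n:\operatorname{dist}(z,X)<\rho\}$. Compact subsets of $\mathbb R^n$ are polynomially convex. By the Bernstein–Walsh–Siciak theorem [16], every function holomorphic near $X$ is therefore approximated on $X$ by polynomials at a geometric rate.

Baire's theorem, applied to the space of bounded holomorphic functions on $X_\rho$, makes the rate uniform. Thus there are $a>0$ and $C$, depending only on $X$ and $\rho$, such that all these functions satisfy
$$\inf_{v\in\mathcal P_{k-1}}\|g-v\|_\infty\le Ce^{-4ak}\sup_{X_\rho}|g|,\qquad k\ge0. \tag{3}$$
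Taylor expansion at a point of $X$ shows that $a$ can be made arbitrarily large by taking $\rho$ large.

For $s>0$, define
$$\|f\|_{(s)}=\sum_{k\ge0}e^{sk}\|Q_kf\| .$$
If this norm is finite, Lemma 1 shows that $\sum Q_kf$ converges uniformly on $X$ with all its derivatives. Moreover $\|f\|_\infty\le C\|f\|_{(a)}$.

**Lemma 3.** *Assume (S), and let $s\in[a,3a]$. With $C$ depending only on $X,\gamma,\rho,a$:*

*(a) $\|gf\|_{(s)}\le C\sup_{X_\rho}|g|\,\|f\|_{(s)}$ for $g$ bounded and holomorphic on $X_\rho$;*

*(b) $\|\partial_if\|_{(s)}\le Cm^\kappa\|f\|_{(s+a/m)}$, and $\|\partial_if\|_{(s)}\le Cm^\kappa\|f\|_{(s)}$ if $f\in\mathcal P_m$;*

*(c) $\|Pf\|_{(s)}\le C\|f\|_{(s)}$ and $\|P^\perp f\|_{(s)}\le Ce^{-am}\|f\|_{(s+a)}$.*

*Proof.* (a) If $v$ is a polynomial of degree less than $|k-l|$, orthogonality gives $Q_kvQ_l=0$. By (3),
$$\|Q_kgQ_l\|\le Ce^{-4a|k-l|}\sup_{X_\rho}|g| .$$
The claim follows because $\sum_ke^{s(k-l)-4a|k-l|}\le C$.

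(b) We have $Q_k\partial_iQ_l=0$ for $k\ge l$, and $\sum_{k<l}e^{sk}\le Ce^{sl}$. Lemma 1(c) then gives
$$\|\partial_if\|_{(s)}\le C\sum_ll^\kappa e^{sl}\|Q_lf\|.$$
The first claim follows from $l^\kappa\le Cm^\kappa e^{al/m}$, and the second from $l\le m$.

(c) Put $g=\sum_{k>m}Q_kf$, so that $P^\perp f=g-Pg$. By (S) and Lemma 1(a),
$$\|g\|_\nu\le\gamma\sum_{m<k\le2m}\|Q_kf\|+C\sum_{k>2m}(k+1)^n\|Q_kf\|\le Ce^{-sm}\|g\|_{(s)} .$$
The last step uses $(k+1)^n\le Ce^{ak/2}\le Ce^{s(k-m)}$ for $k>2m$.

Since $Pg\in\mathcal P_m$ and $P$ does not increase $\|\cdot\|_\nu$,
$$\|Pg\|_{(s)}\le Ce^{sm}\|Pg\|\le C\gamma e^{sm}\|g\|_\nu\le C\|g\|_{(s)}.$$
Hence $\|P^\perp f\|_{(s)}\le C\|g\|_{(s)}$. Both claims follow, because $\|g\|_{(s)}$ is bounded by $\|f\|_{(s)}$ and by $e^{-am}\|f\|_{(s+a)}$. ∎

### C. Analytic vector fields

These estimates give a bound on the method that is uniform in the size of the dictionary.

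**Theorem 1.** *Let $F$ be holomorphic on $X_{2\rho}$ with $|F|\le B$. There are $c,C>0$, depending only on $X,\gamma,\rho,B$, with the following property. If $m\ge1$, (S) holds and $0<T\le cm^{-\kappa}$, then the logarithm in (1) exists and*
$$\|\hat F_j-F_j\|_\infty\le Ce^{-cm},\qquad j=1,\dots,n.$$

*Proof.* **Step 1: the logarithm at complex times.** For complex $|t|<\rho/B$ and $z\in X_\rho$, the flow is holomorphic in $(t,z)$ and satisfies $|\varphi^t(z)-z|\le B|t|$. For $f\in\mathcal P_m$, Taylor's formula is the finite sum
$$U^tf-f=\sum_{\beta\ne0}\frac{(\varphi^t-\mathrm{id})^\beta\,\partial^\beta f}{\beta!}.$$
By Lemma 3, the operator $D(t)=PU^t|_{\mathcal P_m}-I$ therefore satisfies
$$\|D(t)f\|_{(a)}\le C\big(e^{C|t|m^\kappa}-1\big)\|f\|_{(a)} .$$
Choose $\tau=c_0m^{-\kappa}<\rho/B$, with $c_0$ so small that $D(t)$ has norm at most $1/2$ for $|t|\le\tau$. On this disc, the principal logarithm of $I+D(t)$ exists and is given by its power series. Since $D(0)=0$, the function
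$$G(t)=\frac1t\log(I+D(t))f_j=\sum_{r\ge1}t^{r-1}G_r$$
is holomorphic there, and $G(T)=\hat F_j$. The maximum principle and Cauchy's estimates give
$$\sup_{|t|\le\tau}\|G(t)\|_{(a)}\le C\tau^{-1},\qquad\|G_r\|_{(a)}\le C\tau^{-r}. \tag{4}$$

**Step 2: the Taylor coefficients.** We have $D(t)=\sum_{i\ge1}t^iPL^i/i!$ on $\mathcal P_m$. Hence
$$G_r=\sum_\alpha c_\alpha W_\alpha f_j,\qquad W_\alpha=PL^{\alpha_1}\cdots PL^{\alpha_k},\qquad c_\alpha=\frac{(-1)^{k+1}}{k\,\alpha_1!\cdots\alpha_k!}. \tag{5}$$
The sum runs over the $2^{r-1}$ sequences $\alpha=(\alpha_1,\dots,\alpha_k)$ of positive integers with sum $r$. Each $|c_\alpha|$ is at most one. The scalar identity $\log e^t=t$ gives
$$\sum_\alpha c_\alpha=\begin{cases}1,&r=1,\\0,&r\ge2.\end{cases} \tag{6}$$

**Step 3: removal of the projections.** Let $r\le m$, and write
$$L^r-W_\alpha=\sum_{i=1}^kPL^{\alpha_1}\cdots PL^{\alpha_{i-1}}\,P^\perp L^{\alpha_i+\dots+\alpha_k}.$$
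We apply each term to $f_j$ and use Lemma 3 from right to left, starting with the index $s=2a+ra/m\le3a$.

- Each of the $r$ factors $L$ costs $Cm^\kappa$ and lowers the index by $a/m$.
- The factor $P^\perp$ costs $Ce^{-am}$ and lowers the index by $a$.
- Each factor $P$ costs $C$ and leaves the index unchanged.

The final index is $a$. As $k\le r$ and $\|f_j\|_{(3a)}\le C$, there is a constant $C_1$ such that
$$\|(L^r-W_\alpha)f_j\|_{(a)}\le e^{-am}(C_1m^\kappa)^r .$$
Together with (5), (6) and $Lf_j=F_j$, this gives
$$\|G_r-\delta_{r1}F_j\|_{(a)}\le e^{-am}(2C_1m^\kappa)^r,\qquad r\le m. \tag{7}$$

Now let $T\le\min\{\tau/2,(4C_1m^\kappa)^{-1}\}$. Using (7) for $r\le m$ and (4) for $r>m$, we obtain
$$\|\hat F_j-F_j\|_{(a)}\le Cm^\kappa(e^{-am}+2^{-m}).$$
The theorem follows from $\|\cdot\|_\infty\le C\|\cdot\|_{(a)}$. ∎

Theorem 1 replaces the iterated limit by a joint one. Take uniform samples with $K_m\ge Cm^{2n}\log(2m)$, and any periods $0<T_m\le cm^{-\kappa}$. By Lemma 2 and the Borel–Cantelli lemma, the uniform error is almost surely $O(e^{-cm})$.

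For a given small $T$, the choice $m=\lfloor(c/T)^{1/\kappa}\rfloor$ gives an error of at most $C\exp(-cT^{-1/\kappa})$. On a convex body, the error is thus exponentially small in $1/T$, with a number of pairs that is polynomial in $1/T$.

### D. Polynomial vector fields

For a polynomial or a polynomial vector field, let $|\cdot|_1$ be the sum of the moduli of its monomial coefficients. The quantity $|\hat F-F|_1$ includes the estimated coefficients of the monomials that are absent from $F$.

**Theorem 2.** *Let $m\ge d\ge2$ and*
$$p=2\Big\lceil\frac{m}{2(d-1)}\Big\rceil .$$

*(a) Let $F$ be a polynomial field of degree at most $d$ with $|F|_1\le R$. There are $c,C>0$, depending only on $X,\gamma,d,R$, such that, under (S) and $0<T\le cm^{-\kappa}$, the logarithm exists and*
$$|\hat F-F|_1\le(Cm^\kappa T)^p .$$

*(b) Fix $m$ and any sample points for which $\mathbf P_x$ has full column rank. Then $\lim_{T\to0}T^{-p}(\hat F-F)$ exists for every field of degree at most $d$. The limit is nonzero outside a proper algebraic subset of these fields.*

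*Proof.* (a) Expansion in Legendre polynomials on a cube contained in $X$ gives $|f|_1\le Ce^{a_0k}\|f\|$ on $\mathcal P_k$, with $a_0$ depending only on $X$. Choose $\rho$ so large that (3) holds with $a\ge a_0$. Then $|f|_1\le C\|f\|_{(a)}$ for every polynomial $f$. The field $F$ is bounded on $X_{2\rho}$ in terms of $X,d,R$, so (4)–(6) apply.

Put $q=\lceil m/(d-1)\rceil\ge2$. Then $p=q$ if $q$ is even, and $p=q+1$ if $q$ is odd. Since $L$ raises the degree by at most $d-1$, we have $L^if_j\in\mathcal P_m$ for $i\le q-1$. Any projection in $W_\alpha f_j$ with at most $q-1$ factors $L$ on its right can therefore be deleted. By (6),
$$G_1=F_j,\qquad G_2=\dots=G_q=0 .$$

To compute the next coefficient, set $u=e^t-1$ and
$$b(t)=\frac{t}{e^t-1}=\sum_{k\ge1}\frac{(-1)^{k+1}}ku^{k-1}=\sum_{i\ge0}b_it^i .$$
The numbers $i!\,b_i$ are the Bernoulli numbers. Thus $b_i=0$ for odd $i\ge3$, and $b_i\ne0$ for even $i$. The middle expression shows that the sum of $c_\alpha$ over the sequences with sum $r$ and $\alpha_1=1$ is $b_{r-1}$.

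Let $v=L^qf_j$. For $r=q+1$, we have $W_\alpha f_j=PLPv$ if $\alpha_1=1$, and $W_\alpha f_j=PLv$ otherwise. Hence
$$G_{q+1}=-b_q\,PLP^\perp v. \tag{8}$$
This vanishes when $q$ is odd. In both cases, $G(t)-F_j$ vanishes to order at least $p$ at $t=0$. The Schwarz lemma and (4) give
$$\|G(T)-F_j\|_{(a)}\le C\tau^{-1}(T/\tau)^p.$$
Since $m\le(d-1)p$, the prefactor $C\tau^{-1}$ is at most $C^p$ after enlarging $C$. This proves (a).

(b) The limit exists, and its $j$th component is $G_{p+1}$. By (5), this is a polynomial function of the coefficients of $F$. We must show that it is not identically zero.

For even $q$, it is given by (8). For odd $q$, we split the sequences with sum $q+2$ into four classes.

| Class | $W_\alpha f_j$ | Sum of the $c_\alpha$ |
|---|---|---|
| $\alpha_1=\alpha_2=1$ | $PLPLPv$ | $-(q+1)b_{q+1}$ |
| $\alpha_1=1,\ \alpha_2\ge2$ | $PLPLv$ | $(q+2)b_{q+1}$ |
| $\alpha_1=2$ | $PL^2Pv$ | $b_q/2=0$ |
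| $\alpha_1\ge3$ | $PL^2v$ | $-b_{q+1}$ |

The first sum is the coefficient of $t^q$ in $(t-u)/u^2=-b'(t)-b(t)$. The first two sums add up to $b_{q+1}$, and all four add up to zero. It follows that
$$G_{q+2}=b_{q+1}\big[(q+1)PLPLP^\perp v-PLP^\perp Lv\big]. \tag{9}$$

Now take $j=1$ and $F=(\sum_{i=0}^dw_ix_1^i,0,\dots,0)$, and regard the $w_i$ as indeterminates. In $L^rf_1$, the product $w_{i_1}\cdots w_{i_r}$ multiplies a nonnegative multiple of $x_1^{1+\sum(i_l-1)}$. The multiple is positive if all $i_l\ge1$.

Since $q(d-1)\ge m$, we can choose
$$M=w_{i_1}\cdots w_{i_q},\qquad1\le i_l\le d,\qquad\sum_l(i_l-1)=m.$$
We extract the coefficient of $w_0M$ from (8), or that of $w_0^2M$ from (9).

If a factor $w_0$ arises to the right of $P^\perp$, then $P^\perp$ acts on a monomial of degree at most $m$, and the contribution is zero. In particular, the second term of (9) contributes nothing. The required coefficient is therefore a nonzero multiple of $\partial_1\omega$ in the even case and of $\partial_1^2\omega$ in the odd case, where $\omega=P^\perp x_1^{m+1}$. Neither derivative is zero, because $\omega-x_1^{m+1}\in\mathcal P_m$. ∎

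The generic order is always even, and it grows linearly with the degree of the dictionary. With the cubic dictionary used in the experiments of [1], the order is at least two for the Van der Pol oscillator and at least four for the Lorenz system.

## IV. Extensions

### A. Exact identification at a fixed sampling period

The remaining error can be removed by defect correction [17], at the cost of simulating the current model. For a field $H$ of degree at most $d$, let $\Phi(H)$ be the part of degree at most $d$ of the estimate computed from the pairs $(x_k,\varphi_H^T(x_k))$. The value $\Phi(F)$ is known from the data. Define
$$H_0=0,\qquad H_{i+1}=H_i+\Phi(F)-\Phi(H_i).$$

**Theorem 3.** *Under the assumptions of Theorem 2(a), with a smaller $c$ and a larger $C$,*
$$|H_i-F|_1\le R\,\theta^i,\qquad\theta=(Cm^\kappa T)^p\le\tfrac12 .$$

*Proof.* The proof of Theorem 2(a) does not require real coefficients. Apply it on the complex ball $|H|_1<3R$. The logarithmic series converges uniformly there, so $\Psi(H)=H-\Phi(H)$ is holomorphic and bounded by $(Cm^\kappa T)^p$.

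By Cauchy's estimate, after enlarging $C$, the map $\Psi$ is $\theta$-Lipschitz on $|H|_1\le2R$. Reducing $c$ gives $\theta\le1/2$. Since $H_{i+1}-F=\Psi(H_i)-\Psi(F)$, induction gives both $|H_i-F|_1\le R\theta^i$ and $|H_i|_1\le2R$. ∎

No limit in $T$, $K$ or $m$ is involved. For instance, one may take $m=d$ and any $K=\binom{n+d}{d}$ points for which $\mathbf P_x$ is invertible. The admissible period then depends on these points through $\gamma$.

### B. General dictionaries, finite smoothness and noise

Let $F\in C_b^\ell(\mathbb R^n)$, $\ell\ge1$, the space of functions with bounded continuous derivatives up to order $\ell$. A field that is $C^\ell$ near $X$ reduces to this case by a cutoff when $T$ is small. Let $K$ be finite, and assume only that
$$|y_k-\varphi^T(x_k)|\le\eta .$$

Let $Y$ be a compact set containing all the $x_k$ and $y_k$. Let $V\subset C(Y)$ be a finite-dimensional space that contains the coordinates and on which $\|\cdot\|_\nu$ is a norm. We run the method with a basis of $V$, and denote by $D$ the operator on $V$ with matrix $\mathbf P_x^\dagger\mathbf P_y-I$. Set
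$$\varepsilon_\ell=\sup_{\|g\|_{C_b^\ell}\le1}\ \inf_{v\in V}\ \sup_Y|g-v| .$$

**Theorem 4.** *Suppose that $0<T\le1$ and that $D$ has norm at most $1/2$ on $(V,\|\cdot\|_\nu)$. Then the logarithm exists and*
$$\|\hat F_j-F_j\|_\nu\le C\big(T^\ell+\varepsilon_\ell+\eta/T\big),$$
*where $C$ depends only on $n$, $\ell$ and $\|F\|_{C_b^\ell}$.*

*Proof.* Put $g_i=(U^T-I)^if_j$. We have $g_1=\int_0^TU^tF_j\,dt$, and $U^t$ is uniformly bounded on $C_b^\ell$ for $0\le t\le1$. Hence $\|g_i\|_{C_b^\ell}\le CT$ for $1\le i\le\ell$.

Trajectories have bounded time derivatives of order $\ell+1$. Newton's forward differentiation formula with $\ell$ terms is exact for polynomials in time of degree at most $\ell$. Taylor's theorem therefore gives
$$|g_{\ell+1}|\le CT^{\ell+1},\qquad\Big|\sum_{i=1}^\ell\frac{(-1)^{i+1}}ig_i-TF_j\Big|\le CT^{\ell+1}. \tag{10}$$

Let $v_0=f_j$ and $v_{\ell+1}=0$. For $1\le i\le\ell$, choose $v_i\in V$ with $\sup_Y|v_i-g_i|\le CT\varepsilon_\ell$. For $1\le i\le\ell+1$, the function $Dv_{i-1}-v_i$ is the least squares fit of the values
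$$v_{i-1}(y_k)-v_{i-1}(x_k)-v_i(x_k).$$
Since $g_i=g_{i-1}\circ\varphi^T-g_{i-1}$ and $g_{i-1}$ is Lipschitz, these values are bounded by $C\Delta$, where $\Delta=T\varepsilon_\ell+\eta+T^{\ell+1}$.

By induction, $\|D^if_j-v_i\|_\nu\le C\Delta$ for $i\le\ell+1$. Consequently $\|D^if_j\|_\nu\le C2^{-i}\Delta$ for $i>\ell$. Inserting these bounds in $T\hat F_j=\sum_{i\ge1}(-1)^{i+1}D^if_j/i$ and using (10) proves the result. ∎

For $V=\mathcal P_m$, assume (S) and $T+\eta\le cm^{-2}$. Taylor's formula and Lemma 1(b) bound the norm of $D$ by $e^{C(T+\eta)m^2}-1\le1/2$. Jackson's theorem on a fixed cube $Y$ gives $\varepsilon_\ell\le Cm^{-\ell}$. Comparing $\hat F_j$ with a polynomial approximant of $F_j$ and using (S), we obtain
$$\|\hat F_j-F_j\|\le C\big(m^{-\ell}+\eta/T\big).$$
Joint convergence with a rate therefore holds for every $C^1$ field when the data are noise-free.

**Remark 1** (Dual method). If $\mathbf P_x$ is square and invertible, then
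$$\log(\mathbf P_y\mathbf P_x^{-1})=\mathbf P_x\log(\mathbf P_x^{-1}\mathbf P_y)\mathbf P_x^{-1}.$$
Since $V$ contains the coordinates, the dual method of [1] returns the values $\hat F(x_k)$ in this case, and Theorem 4 applies to it. ⋄

## V. An example of divergence

We now show that the restriction on $mT$ cannot be removed. Consider
$$\dot x_1=-x_1-x_2+x_1^2-x_2^2,\qquad\dot x_2=x_1-x_2+2x_1x_2 \tag{11}$$
on the closed unit disc $X$. With $z=x_1+\mathrm ix_2$ and $\lambda=-1+\mathrm i$, the system reads $\dot z=\lambda z+z^2$. The disc is forward invariant, because $\frac{d}{dt}|z|^2=2|z|^2(\operatorname{Re}z-1)\le0$ on it.

We measure the error of the full estimate $\hat F$ in $L^2$, as in [1, Theorem 1].

**Theorem 5.** *Consider (11) with $K=\infty$, and fix $0<T<\pi$. Let $\mathcal M$ be the set of degrees $m\ge2$ for which the logarithm in (1) exists.*

*(a) If $m\in\mathcal M$ and $mT<\pi$, then $\hat F=F$.*

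*(b) If $m\in\mathcal M$ and $mT\ge2\pi$, then $\|\hat F-F\|\ge2^{\pi/T-3}$.*

*(c) If $\mathcal M$ is infinite, then $\|\hat F-F\|\to\infty$ as $m\to\infty$ in $\mathcal M$.*

*Proof.* For $k>m$, rotational symmetry makes $z^k$ orthogonal to $\mathcal P_m$. On functions holomorphic near the disc, $P$ is therefore Taylor truncation at degree $m$.

The function $u=z/(z+\lambda)$ satisfies $Lu=\lambda u$. The map $\varphi^T$ is holomorphic and fixes the origin, so
$$PU^T(Pu^k)=PU^Tu^k=e^{k\lambda T}Pu^k,\qquad1\le k\le m.$$
If $m\in\mathcal M$, none of these eigenvalues is negative. Their principal logarithms are $k\lambda T-2\pi\mathrm i\,n_k$, where $n_k=\lfloor kT/(2\pi)+1/2\rfloor$.

Near the origin, $z=\lambda\sum_{k\ge1}u^k$ and $Lz=\lambda\sum_{k\ge1}k\lambda u^k$. It follows that $(\hat F_1-F_1)+\mathrm i(\hat F_2-F_2)$ is the Taylor polynomial of degree $m$ of
$$E(z)=-\frac{2\pi\mathrm i\lambda}{T}\sum_{k\ge1}n_ku^k=\sum_{k\ge1}E_kz^k .$$
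The coefficients $E_k$ do not depend on $m$, and
$$\|\hat F-F\|^2=\sum_{k\le m}\frac{|E_k|^2}{k+1}. \tag{12}$$

(a) If $mT<\pi$, then $n_k=0$ for all $k\le m$, and (12) vanishes.

(b) Let $h=\lceil\pi/T\rceil\ge2$ and $J=2h-2$, so that $J<2\pi/T\le m$. We have $n_k=0$ for $k<h$ and $n_k=1$ for $h\le k\le J$. Up to order $z^J$, the series $\sum n_ku^k$ thus agrees with
$$\frac{u^h}{1-u}=(z/\lambda)^h(1+z/\lambda)^{1-h}.$$
Since $|\lambda|=\sqrt2$,
$$|E_J|=\frac{2\pi}T\,2^{3/2-h}\binom{2h-4}{h-2}.$$
We use $2\pi/T>2h-2$, the bound $\binom{2r}r\ge4^r/\sqrt{4r+1}$, and the inequality $(2h-1)(4h-7)\le8(h-1)^2$. They give
$$\frac{|E_J|}{\sqrt{J+1}}\ge2^{h-3}\ge2^{\pi/T-3}.$$

(c) By (12), it suffices to show that the Taylor series of $E$ has radius of convergence less than one. We follow Hecke's argument for sawtooth power series [18].

Put $\vartheta=T/(2\pi)$. If $\vartheta$ were rational with an even denominator in lowest terms, some $e^{k\lambda T}$ would be negative and $\mathcal M$ would be finite. So $\vartheta$ is irrational, or it has an odd denominator $\sigma$. With $\psi(y)=y-\lfloor y+1/2\rfloor$,
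$$\sum_{k\ge1}n_ku^k=\frac{\vartheta u}{(1-u)^2}-\sum_{k\ge1}\psi(k\vartheta)u^k,\qquad|u|<1. \tag{13}$$

As $T<\pi$, there is an integer $l$ with $\pi/2<lT<3\pi/2$. Let $u_0=e^{-\mathrm ilT}$, so that $\operatorname{Re}u_0<0$. By equidistribution in the irrational case and periodicity in the rational case, the Cesàro means of $\psi(k\vartheta)u_0^k$ converge respectively to
$$\int_{-1/2}^{1/2}ye^{-2\pi\mathrm ily}\,dy\qquad\text{or}\qquad\frac1{\sigma^2}\sum_{|r|<\sigma/2}r\,\xi^r,\quad\xi=e^{-2\pi\mathrm il/\sigma}\ne1.$$
These limits have moduli $1/(2\pi l)$ and $1/(\sigma|\xi-1|)$, so they are nonzero. Cesàro convergence implies Abel convergence to the same limit. Hence (13) is unbounded along $u=tu_0$ as $t\uparrow1$.

The corresponding curve $z=\lambda tu_0/(1-tu_0)$, $0\le t\le1$, is a compact subset of the open unit disc, because $|1-tu_0|^2>2t^2$. If the Taylor series of $E$ converged in that disc, its sum would be bounded on the curve. By analytic continuation from $t=0$, (13) would then be bounded along $u=tu_0$, which is a contradiction. ∎

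Part (b) shows that the condition $mT\le c$ in Theorems 1 and 2 is optimal up to the value of $c$. Part (c) shows that, with infinite data, the limit $T\to0$ in [1, Theorem 1] cannot be taken after $N\to\infty$.

The example also bears on finite data. For each $m\in\mathcal M$, the estimates from $K$ uniform samples converge almost surely to the estimate above. This follows from the law of large numbers and the continuity of the principal logarithm.

**Remark 2** (Dependence on the degree). The factor $m^p$ in Theorem 2(a) for $\kappa=1$ is also needed. Take $\dot z=1+z^2$ on the unit disc, with $K=\infty$ and $m$ even, so that $p=q=m$. Then $P^\perp L^mz=m!\,z^{m+1}$ and $PLz^{m+1}=(m+1)z^m$. By (8) and $|b_m|\ge2(2\pi)^{-m}$,
$$\lim_{T\to0}T^{-m}\|\hat F-F\|=\sqrt{m+1}\;m!\,|b_m|\ge\Big(\frac m{2\pi e}\Big)^m.\qquad\diamond$$

## VI. Conclusion

On strictly star-shaped domains, with noise-free and well-distributed samples, the accuracy of the lifting method is governed by the product $mT$. When this product is small, the method converges exponentially in $m$ for analytic fields. For generic polynomial fields of degree $2\le d\le m$, its order in $T$ is exactly $2\lceil m/(2d-2)\rceil$. When the product is large, the method can fail even for a quadratic system with infinite data.

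We have not determined the best constant in $mT\le c$. We also do not know whether the stronger condition $m^2T\le c$ is necessary on some Lipschitz domains, or for fields of finite smoothness.
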